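\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\Id}{\boldsymbol{I}_L}
\newcommand{\eve}{\mathsf{E}}
\newcommand{\Cdet}{C_s^{\mathsf{det}}}
\newcommand{\Cgau}{C_s^{\mathsf{gaus}}}
\DeclareMathOperator{\rank}{rank}

\title{Group secret key agreement over state-dependent broadcast channels by one round of hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study key agreement among $m$ honest terminals. One of them broadcasts to the others and to an eavesdropper, and all of them may talk over a free public channel. The receivers, including the eavesdropper, have independent channels whose states follow the same finite distribution, and each knows its own state. Jafari Siavoshani, Mishra, Fragouli and Diggavi found the key capacity of this model for nested linear deterministic channels. For Gaussian channels with long fading blocks, they gave upper and lower bounds that agree in degrees of freedom. We give a short proof of both theorems from a single protocol: the honest receivers announce their states, and the transmitter publishes random hashes of a key together with pieces of her signal. No erasure protocol, network code or wiretap code is needed. The Gaussian theorem is obtained for every fading block length, and the proof shows that its upper bound is within half a bit per real symbol of capacity. We also solve explicitly the power allocation problem that appears in its lower bound.
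\end{abstract}

\centerline{\textbf{Keywords}}
Group key agreement, public discussion, state-dependent channels, privacy amplification, joint decoding.

\section{Introduction}
Suppose that $m\ge2$ honest terminals want a common key that is hidden from a passive eavesdropper, Eve. One terminal, Alice, can broadcast over a wireless channel whose quality changes randomly and independently from one receiver to another. The terminals also have a public channel, on which Eve hears everything.

Jafari Siavoshani, Mishra, Fragouli and Diggavi \cite{SMFD} proved two theorems about this problem, for receivers that all have the same state distribution. The first gives the key capacity of a \emph{linear deterministic} channel. The second bounds the key capacity of a \emph{state-dependent Gaussian} channel and determines its degrees of freedom.

Their achievability proofs reduce each channel to several erasure channels. The reduction uses a subspace decomposition in the deterministic case, and a layered wiretap code inside each long fading block in the Gaussian case. Every erasure channel then carries a protocol with three coding stages: an MDS code extracts subgroup keys, a network code reconciles them, and a basis completion removes what the reconciliation revealed. The converses rest on the multi-terminal theorems of \cite{CN,CZ}. The degrees of freedom are derived from the KKT conditions of a non-convex program.

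Here we replace all of these coding steps by one. Alice chooses the key herself and sorts the time slots according to the states announced by the honest receivers. For every class of slots and every layer of her signal, she publishes a hash of the pair (key, layer). The hash is slightly shorter than Eve's uncertainty about the layer, so it looks uniform to Eve whatever the key is. Each receiver tests candidate keys jointly against the hashes of the layers up to its own state, and a union bound eliminates the wrong ones.

For deterministic channels, the resulting rate coincides term by term with the classical two-terminal upper bound. For Gaussian channels, one choice of layers gives the lower bound of \cite{SMFD}, and another comes within half a bit per real symbol of the upper bound. The degrees of freedom then follow without any optimization.

\subsection{Related Work}
Key agreement by public discussion goes back to Maurer \cite{Maurer} and Ahlswede and Csisz\'ar \cite{AC}. Our converse is their argument, applied after merging all honest terminals but one, and written with a potential function as in \cite{GA}. For $m=2$, our lower bound is an instance of the one-way rate of \cite{AC}. The deterministic model comes from \cite{ADT}. Sorting slots by who received them is already the first step of the erasure protocol in \cite{Erasure,SMFD}.

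The closest precedent for our protocol is the secure multicast scheme of Khisti, Tchamkerten and Wornell \cite{KTW}. They randomize a common message independently on each of several parallel channels and let each receiver decode jointly. We borrow this principle. In their scheme the transmitter knows the honest channels when she transmits, and a receiver either uses a subchannel or discards it. In ours the states are learned afterwards, and each receiver uses each class of slots up to its own depth. Joint decoding from a list built on side information was used by Tuncel \cite{Tuncel}. Our hashing lemma is the privacy amplification bound of \cite{BBCM}, in essentially the form given by Hayashi \cite{Hayashi}.

For two terminals and long fading blocks, Tang, Liu, Spasojevi\'c and Poor \cite{TLSP} generate keys from Gaussian layers and state feedback, with the upper layers acting as noise for Eve. Leaving the undecoded part of a signal at the noise level is a familiar device in constant-gap results \cite{ETW,ADT}. Our solution of the power allocation problem applies the marginal utility method of Tse \cite{Tse}.

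This paper makes the following contributions.
\begin{itemize}
\item We prove Theorems~1 and~2 of \cite{SMFD} with one protocol. Beyond textbook facts about entropy and mutual information, everything that is used is proved here.
\item In the Gaussian theorem we remove the assumption of long fading blocks, and we show that the upper bound is within half a bit per real symbol of capacity. We are not aware of an earlier constant-gap result for this model with general $m$.
\item We give a formula for an optimal power allocation in the lower bound of \cite{SMFD}, in place of their search over KKT points.
\end{itemize}

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:general} proves general upper and lower bounds, which Sections~\ref{sec:det} and~\ref{sec:gauss} evaluate for the two channels. Section~\ref{sec:power} treats power allocation, and Section~\ref{sec:discussion} discusses what remains open.

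\section{Notation and Problem Statement}\label{sec:model}
We write $[i:j]=\{i,\ldots,j\}$, $Z^n=(Z[1],\ldots,Z[n])$, and $A[T]=(A[t])_{t\in T}$ for a set $T$ of time slots. The symbol $H$ stands for entropy or differential entropy, $\log$ has base two, and
\[
c(x)\triangleq\tfrac12\log(1+x).
\]

\subsection{Problem Statement}
The model is that of \cite{SMFD}. Alice is terminal $0$, and terminals $1,\ldots,m-1$ are the honest receivers. We are given $s+1$ memoryless channels, indexed by the states $k\in[0:s]$. In every slot, each receiver, including Eve, is in state $k$ with probability $\delta_k$, independently of the input, the other receivers and the past. It observes its state and the output of the corresponding channel. Given the input, the observations in a slot are independent of each other and of the past. We call this an \emph{independent broadcast channel}.

In slot $t$, Alice's input is $X[t]$, receiver $j$ has state $S_j[t]$ and observation $Y_j[t]$, and Eve has observation $Z[t]$. Observations include the observer's state. For a single generic slot we write $X$, $S$, $Y$ and $Z$. We write $Y^{(k)}$ and $Z^{(e)}$ for outputs of channels $k$ and $e$ that are independent given $X$.

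\begin{definition}
In a \emph{protocol} of length $n$, the honest terminals start with independent private randomness. Each input $X[t]$ is a function of Alice's randomness and the earlier public messages. After each slot the terminals may send any number of public messages, each a function of what its sender knows. The whole discussion is denoted by $D$. At the end, terminal $j$ computes a key $K_j$ from its randomness, its observations and $D$.
\end{definition}

\begin{definition}\label{def:rate}
A rate $R$ is \emph{achievable} if there is a constant $\kappa$ such that, for each $\epsilon>0$ and all large $n$, some protocol with keys in a set of size at most $2^{\kappa n}$ satisfies\footnote{A restriction of this kind on the key alphabet is standard, and is implicit in \cite{SMFD}. Without it, Alice could make $H(K_0)$ arbitrarily large by outputting a long private string with probability $\epsilon/2$.}
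\[
\mathbb{P}[K_i\ne K_j]<\epsilon\ \text{ for all }i,j,\qquad
I(K_0;Z^n,D)<\epsilon,\qquad
\tfrac1nH(K_0)>R-\epsilon .
\]
The \emph{key generation capacity} $C_s$ is the supremum of the achievable rates.
\end{definition}

Put $\theta_i\triangleq\delta_0+\cdots+\delta_{i-1}$ and $\Delta_i\triangleq\theta_i(1-\theta_i)$. The pairs $(e,k)$ with $e<i\le k$ have total weight $\sum\delta_e\delta_k=\Delta_i$. Hence, for any real numbers $a_1,\ldots,a_s$,
\begin{equation}\label{eq:pairs}
\sum_{e<k}\delta_e\delta_k\sum_{i=e+1}^k a_i=\sum_{i=1}^s\Delta_ia_i .
\end{equation}

\subsection{State-Dependent Gaussian Broadcast Channels}\label{sec:gmodel}
The input is a block $X\in\mathbb{R}^L$, and the output in state $k$ is $\sqrt{h_k}\,X+N$. Here $0\le h_0<\cdots<h_s$, and the noise $N\sim\mathcal{N}(0,\Id)$ is drawn afresh for each receiver and slot. Inputs must satisfy $\E\|X\|^2\le LP$, where $P>0$. We call such input distributions \emph{admissible}.

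\subsection{Deterministic Broadcast Channels}\label{sec:dmodel}
The input is $X\in\mathbb{F}_q^L$, and every distribution is admissible. The output in state $k$ is $\F_kX$, where the matrices $\F_k\in\mathbb{F}_q^{L\times L}$ satisfy
\begin{equation}\label{eq:nested}
\{0\}=\ker\F_s\subseteq\ker\F_{s-1}\subseteq\cdots\subseteq\ker\F_0=\mathbb{F}_q^L .
\end{equation}
The further condition on $\rank(\F_i-\F_{i-1})$ imposed in \cite{SMFD} will not be needed.

\section{Main Results}\label{sec:results}
The first result is \cite[Theorem~1]{SMFD}. It is proved in Section~\ref{sec:det}.

\begin{theorem}\label{thm:det}
For every $m\ge2$, the deterministic channel of Section~\ref{sec:dmodel} has key generation capacity
\[
\Cdet=\sum_{i=1}^s\left[\rank\F_i-\rank\F_{i-1}\right]\theta_i(1-\theta_i)\log q .
\]
\end{theorem}

The second result is proved in Section~\ref{sec:gauss}. Parts (a), (b) and (d) contain \cite[Theorem~2]{SMFD}, where $L$ is assumed large. Part (c) is an addition.

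\begin{theorem}\label{thm:gauss}
For every $m\ge2$ and $L\ge1$, the key generation capacity of the Gaussian channel of Section~\ref{sec:gmodel} has the following properties.
\begin{enumerate}
\item[(a)] It satisfies
\[
\Cgau\le\overline{C}\triangleq\frac L2\sum_{k=0}^s\sum_{e=0}^s\delta_k\delta_e\log\left(1+\frac{h_kP}{1+h_eP}\right).
\]
\item[(b)] For all $P_1,\ldots,P_s\ge0$ with sum $P$, we have $\Cgau\ge L\sum_{i=1}^s\Delta_iR_i$, where
\[
R_i\triangleq c\left(\frac{h_iP_i}{1+h_iI_i}\right)-c\left(\frac{h_{i-1}P_i}{1+h_{i-1}I_i}\right),
\qquad I_i\triangleq\sum_{j=i+1}^sP_j .
\]
\item[(c)] We have $\Cgau\ge\overline{C}-L/2$.
\item[(d)] If $h_0P\ge1$, then
\[
\left|\Cgau-\frac L2\sum_{i=1}^s\Delta_i\log\frac{h_i}{h_{i-1}}\right|\le L .
\]
In particular, if $P$ is fixed and $h_i=Q^{\gamma_i}$ with $0<\gamma_0<\cdots<\gamma_s$, then
\[
\lim_{Q\to\infty}\frac{\Cgau}{\frac12\log Q}=L\sum_{i=1}^s\Delta_i(\gamma_i-\gamma_{i-1}).
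\]
\end{enumerate}
\end{theorem}

Theorem~3 of \cite{SMFD} states that a certain recursive algorithm maximizes the bound in (b). We do not analyze that algorithm. Instead, Section~\ref{sec:power} finds a maximizer directly. This is not needed for Theorems~\ref{thm:det} and~\ref{thm:gauss}.

\begin{theorem}\label{thm:power}
Let $s\ge1$. For $i\in[1:s]$ and $x\in[0,P]$, put
\[
w_i(x)\triangleq\frac{\Delta_i\,(h_i-h_{i-1})}{2\ln2\,(1+h_ix)(1+h_{i-1}x)},
\]
and let $i^*(x)$ be the smallest index that maximizes $w_i(x)$. The maximum of $\sum_i\Delta_iR_i$ over the allocations in Theorem~\ref{thm:gauss}(b) is $\int_0^P\max_iw_i(x)\,dx$. It is attained when $P_i$ is the length of the set $\{x\in[0,P]:i^*(x)=i\}$.
\end{theorem}

\section{Bounds for the Key Generation Capacity of Independent Broadcast Channels}\label{sec:general}

\subsection{Upper Bound}
We start with the bound of \cite{Maurer,AC}, and include its proof in the form that covers $m$ terminals.

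\begin{theorem}\label{thm:upper}
For an independent broadcast channel,
\[
C_s\le\sup I(X;Y|Z)=\sup\sum_{k,e}\delta_k\delta_e\,I\big(X;Y^{(k)}\big|Z^{(e)}\big),
\]
where the suprema are over admissible input distributions.
\end{theorem}

\begin{proof}
At any point of a protocol, let $V_1$ consist of the randomness and observations of terminal $1$, and $V_0$ of those of all other honest terminals. Let $V_\eve$ consist of Eve's observations and the public messages. The quantity $\Phi=I(V_0;V_1|V_\eve)$ starts at zero.

A public message $M$ that is a function of $(V_0,V_\eve)$ does not increase $\Phi$, because
$I(V_0;V_1|V_\eve,M)\le I(V_0,M;V_1|V_\eve)=\Phi$.
The same holds for a function of $(V_1,V_\eve)$.

In a broadcast slot, $X$ is a function of $(V_0,V_\eve)$. Let $Y$, $Y'$ and $Z$ be the new observations of terminal $1$, of the other honest receivers, and of Eve. Given $X$, they are independent of each other and of the past. So the new value of $\Phi$ is
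\begin{align*}
I(V_0,Y';V_1,Y|V_\eve,Z)
&=I(V_0;V_1,Y|V_\eve,Z)\\
&=I(V_0;V_1|V_\eve,Z)+I(V_0;Y|V_1,V_\eve,Z)\\
&\le I(V_0,Z;V_1|V_\eve)+I(V_0,V_1,V_\eve;Y|Z)\\
&=\Phi+I(X;Y|Z).
\end{align*}
At the end of the protocol, data processing and Fano's inequality give
\begin{align*}
H(K_0)&=I(K_0;V_\eve)+I(K_0;K_1|V_\eve)+H(K_0|K_1,V_\eve)\\
&\le\epsilon+\sum_{t=1}^nI\big(X[t];Y_1[t]\,\big|\,Z[t]\big)+1+\epsilon\kappa n .
\end{align*}
Divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$. The second expression in the theorem follows by conditioning on the two states, which are independent of $X$.
\end{proof}

\subsection{Lower Bound}
If $G$ is a uniformly random binary matrix with $\ell$ rows, and $w\ne w'$ are fixed binary vectors, then over $\mathbb{F}_2$
\begin{equation}\label{eq:collision}
\mathbb{P}[Gw=Gw']=2^{-\ell}.
\end{equation}
This fact gives both agreement and secrecy. For secrecy we use it through the following lemma.

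\begin{lemma}[Privacy amplification, cf.\ \cite{BBCM,Hayashi}]\label{lem:hash}
Let $A$ be finite-valued, with conditional distribution $p(a|v)$ given a random variable $V$. Let $w(a,v)$ be a binary vector of fixed length that is injective in $a$ for each $v$. If $G$ is as above and is independent of $(A,V)$, then for $0<\rho\le1$
\[
\ell-H\big(Gw(A,V)\,\big|\,V,G\big)\le\frac{2^{\rho\ell}\,\E[p(A|V)^\rho]}{\rho\ln2}.
\]
\end{lemma}

\begin{proof}
The left side equals $\E\log(2^\ell\pi)$, where $\pi$ is the sum of $p(a|V)$ over all $a$ with $Gw(a,V)=Gw(A,V)$. By \eqref{eq:collision}, $\E[\pi|A,V]\le p(A|V)+2^{-\ell}$. Jensen's inequality therefore bounds the left side by $\E\log(1+2^\ell p(A|V))$. Finally, $\rho\ln(1+x)\le\ln(1+x^\rho)\le x^\rho$ for $x\ge0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider an independent broadcast channel and an admissible input $X$ with $I(X;Y^{(k)})<\infty$ for all $k$. Let the \emph{layers} $A_0,\ldots,A_s$ be finite-valued variables or real random vectors, jointly distributed with $X$, and independent of the observations given $X$. Put $U_k\triangleq(A_0,\ldots,A_k)$. Then for every $m\ge2$
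\begin{equation}\label{eq:lower}
C_s\ge R^*\triangleq\sum_{k,e}\delta_k\delta_e\left[I\big(U_k;Y^{(k)}\big)-I\big(U_k;Z^{(e)}\big)\right].
\end{equation}
\end{theorem}

\begin{proof}
It suffices to treat finite-valued layers. Indeed, if $U$ is quantized by successively finer finite partitions that generate the Borel sets, then its mutual information with any other variable converges to the unquantized value \cite{Gray}. Quantizing each layer in this way, and leaving $X$ unchanged, makes every term of \eqref{eq:lower} converge.

Let $U_{-1}$ be constant, and put
\[
b_i\triangleq H(A_i|U_{i-1},Z),\qquad
\alpha\triangleq\sum_k\delta_k(b_0+\cdots+b_k),\qquad
\beta\triangleq H(U_S|Y).
\]
By the chain rule, $\alpha=\sum_{k,e}\delta_k\delta_eH(U_k|Z^{(e)})$. Also $\beta=\sum_k\delta_kH(U_k|Y^{(k)})$, so $R^*=\alpha-\beta$. We may assume $R^*>0$. Fix $0<R<R^*$, put $J=(s+1)^m$, and let $\eta=(R^*-R)/(J+3)$.

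\smallskip
\noindent\textbf{Private Phase:}
Alice draws $n$ independent copies of $(A_0,\ldots,A_s,X)$ and broadcasts $X[1],\ldots,X[n]$.

\smallskip
\noindent\textbf{Public Discussion:}
\begin{enumerate}
\item The honest receivers announce their states. For $\sigma\in[0:s]^{m-1}$, let $T_\sigma$ be the set of slots $t$ with $(S_1[t],\ldots,S_{m-1}[t])=\sigma$.
\item Alice draws a fresh uniform key $K=K_0$ of $\lfloor nR\rfloor$ bits. For each of the $J$ pairs $(\sigma,i)$ with $i\in[0:s]$, she draws an independent uniform binary matrix $G_{\sigma,i}$ with
\[
\ell_{\sigma,i}=\max\big\{0,\ \lfloor|T_\sigma|\,b_i-n\eta\rfloor\big\}
\]
rows. She publishes this matrix and the hash
\[
M_{\sigma,i}=G_{\sigma,i}\cdot\big(K,\ A_i[T_\sigma]\big),
\]
where the pair is written as a binary vector, with a fixed-length encoding of each symbol.
\end{enumerate}

\smallskip
\noindent\textbf{Decoding:}
Let $p(u|y)$ be the distribution of $U_S$ given $Y$. Receiver $j$ lists all sequences $u^n$ with
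\[
\prod_{t=1}^np\big(u[t]\,\big|\,Y_j[t]\big)\ge2^{-n(\beta+\eta)} .
\]
There are at most $2^{n(\beta+\eta)}$ of them. Each is a guess for $(U_{S_j[t]}[t])_{t\le n}$, so it specifies a value of $A_i[T_\sigma]$ whenever $i\le\sigma_j$. The receiver outputs a key that, together with some listed sequence, reproduces all hashes $M_{\sigma,i}$ with $i\le\sigma_j$. If there is none, it outputs a fixed key.

\smallskip
\noindent\emph{Agreement.}
By the law of large numbers, two events hold with probability tending to one. First, the true sequence is on the list, so $K$ passes the test. Second, the number of hash bits tested is
\[
\sum_\sigma\sum_{i\le\sigma_j}\ell_{\sigma,i}
\ \ge\ \sum_{t=1}^n\sum_{i\le S_j[t]}b_i-J(n\eta+1)
\ \ge\ n(\alpha-\eta)-J(n\eta+1).
\]
Fix an outcome of everything except the matrices for which both events hold. A wrong key changes the argument of \emph{every} hash, whichever listed sequence accompanies it. By \eqref{eq:collision}, the independence of the matrices and the union bound, some wrong key passes with probability at most
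\[
2^{nR}\cdot2^{n(\beta+\eta)}\cdot2^{-n(\alpha-\eta)+J(n\eta+1)}=2^{J-n\eta}.
\]
Hence $\mathbb{P}[K_j\ne K]\to0$ for each $j$.

\smallskip
\noindent\emph{Secrecy.}
Let $p_i$ be the distribution of $A_i$ given $(U_{i-1},Z)$. As $\rho\downarrow0$, the quantity $-\rho^{-1}\log\E[p_i(A_i|U_{i-1},Z)^\rho]$ tends to $b_i$. So we can fix $\rho\in(0,1]$, independent of $n$, such that
\begin{equation}\label{eq:rho}
\E\big[p_i(A_i|U_{i-1},Z)^\rho\big]\le2^{-\rho(b_i-\eta/2)}\qquad\text{for all }i .
\end{equation}

Now condition on the announced states. This fixes the sets $T_\sigma$, and does not change the joint distribution of $K$, the layers and $Z^n$. Order the pairs $(\sigma,i)$ by increasing $i$, breaking ties arbitrarily. For a given pair, let $V$ consist of $K$, $Z^n$, all the other matrices, and the blocks $A_{i'}[T_{\sigma'}]$ of all earlier pairs. Since the slots are independent, the conditional probability of $A_i[T_\sigma]$ given $V$ is
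\[
\prod_{t\in T_\sigma}p_i\big(A_i[t]\,\big|\,U_{i-1}[t],Z[t]\big).
\]
If $\ell_{\sigma,i}>0$, then Lemma~\ref{lem:hash} and \eqref{eq:rho} give
\[
\ell_{\sigma,i}-H(M_{\sigma,i}|V,G_{\sigma,i})
\le\frac{2^{\rho(|T_\sigma|b_i-n\eta)}\,2^{-\rho|T_\sigma|(b_i-\eta/2)}}{\rho\ln2}
\le\frac{2^{-\rho n\eta/2}}{\rho\ln2}\triangleq\epsilon_n .
\]
If $\ell_{\sigma,i}=0$, the left side is zero.

Write $G$ for all the matrices and $M$ for all the hashes. The earlier hashes are functions of $V$, so the chain rule gives $H(M|K,Z^n,G)\ge\sum\ell_{\sigma,i}-J\epsilon_n$. Since $M$ has $\sum\ell_{\sigma,i}$ bits and $K$ is independent of $(Z^n,G)$,
\[
I(K;Z^n,G,M)=H(M|Z^n,G)-H(M|K,Z^n,G)\le J\epsilon_n .
\]
This holds for every value of the announced states, and $K$ is independent of them. Hence $I(K;Z^n,D)\le J\epsilon_n\to0$, and $R$ is achievable.
\end{proof}

\section{Group Key Agreement over Deterministic Broadcast Channels}\label{sec:det}
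We prove Theorem~\ref{thm:det} by showing that the two general bounds have the same summands.

\subsection{Upper Bound}
Here $I(X;Y^{(k)}|Z^{(e)})=H(\F_kX|\F_eX)$. By \eqref{eq:nested}, this is zero for $k\le e$. For $k>e$, the value of $\F_eX$ confines $X$ to a coset of $\ker\F_e$. That coset splits into $q^{\rank\F_k-\rank\F_e}$ cosets of $\ker\F_k$, one for each possible value of $\F_kX$. Thus
\begin{equation}\label{eq:cosets}
H(\F_kX|\F_eX)\le(\rank\F_k-\rank\F_e)\log q,
\end{equation}
with equality for uniform $X$. Theorem~\ref{thm:upper} and \eqref{eq:pairs} give
\begin{equation}\label{eq:detupper}
\Cdet\le\sum_{e<k}\delta_e\delta_k(\rank\F_k-\rank\F_e)\log q
=\sum_{i=1}^s\Delta_i(\rank\F_i-\rank\F_{i-1})\log q .
\end{equation}

\subsection{Lower Bound}
In Theorem~\ref{thm:lower}, take $X$ uniform and $A_k=\F_kX$. By \eqref{eq:nested}, $U_k$ and $\F_kX$ determine each other, so
\[
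I\big(U_k;Y^{(k)}\big)-I\big(U_k;Z^{(e)}\big)=H(\F_kX|\F_eX).
\]
Since \eqref{eq:cosets} is now an equality, the bound \eqref{eq:detupper} is achieved. This proves Theorem~\ref{thm:det}.

\begin{remark}
For this choice of layers, each receiver's list contains only the true sequence. Decoding then amounts to solving a linear system over $\mathbb{F}_2$ for $K$. For a fixed channel and fixed $m$, the protocol therefore runs in time polynomial in $n$, as does that of \cite{SMFD}.
\end{remark}

\section{Group Key Agreement over State-Dependent Gaussian Broadcast Channels}\label{sec:gauss}
This section proves Theorem~\ref{thm:gauss}.

\subsection{Upper Bound}
Fix $k$ and $e$, and let $a=\sqrt{h_kh_e}\,P/(1+h_eP)$. For an admissible input,
\[
\frac1L\,\E\big\|Y^{(k)}-aZ^{(e)}\big\|^2\le1+a^2+\big(\sqrt{h_k}-a\sqrt{h_e}\big)^2P=1+\frac{h_kP}{1+h_eP}.
\]
White Gaussian vectors maximize entropy for a given second moment, so
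\[
I\big(X;Y^{(k)}\big|Z^{(e)}\big)\le H\big(Y^{(k)}-aZ^{(e)}\big)-H(N)\le L\,c\left(\frac{h_kP}{1+h_eP}\right).
\]
Theorem~\ref{thm:upper} now gives part (a). The last expression is increasing and concave in $P$, so the same proof applies if the power constraint is imposed only on average over the $n$ slots.

\subsection{Lower Bound}
Choose any numbers $P=x_{-1}\ge x_0\ge\cdots\ge x_s\ge x_{s+1}=0$. Let $X=A_0+\cdots+A_{s+1}$, with independent $A_i\sim\mathcal{N}(0,(x_{i-1}-x_i)\Id)$, and use $A_0,\ldots,A_s$ as the layers. Given $U_k$, the input is Gaussian with covariance $x_k\Id$. Therefore
\[
I\big(U_k;Z^{(e)}\big)=I\big(X;Z^{(e)}\big)-I\big(X;Z^{(e)}\big|U_k\big)=L\,c(h_eP)-L\,c(h_ex_k),
\]
and $I(U_k;Y^{(k)})$ is the same expression with $e=k$. In \eqref{eq:lower}, the terms $c(h_kP)$ and $c(h_eP)$ cancel on summation. We are left with
\begin{equation}\label{eq:master}
\Cgau\ge L\sum_{k,e}\delta_k\delta_e\big[c(h_ex_k)-c(h_kx_k)\big].
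\end{equation}

\emph{Proof of part (b).} Let $g_i(x)\triangleq c(h_ix)-c(h_{i-1}x)$. Since $I_{i-1}=I_i+P_i$, we have
\begin{equation}\label{eq:g}
R_i=g_i(I_{i-1})-g_i(I_i),\qquad
g_i'(x)=\frac{h_i-h_{i-1}}{2\ln2\,(1+h_ix)(1+h_{i-1}x)}>0 .
\end{equation}
Take $x_k=I_k$ in \eqref{eq:master}. The terms with $e=k$ vanish. For $e<k$, the brackets indexed by $(k,e)$ and $(e,k)$ add up to
\[
\sum_{i=e+1}^k\big[g_i(I_e)-g_i(I_k)\big]\ \ge\ \sum_{i=e+1}^kR_i,
\]
because $g_i$ is increasing, $I_e\ge I_{i-1}$ and $I_k\le I_i$. Now apply \eqref{eq:pairs}.

\emph{Proof of part (c).} Take $x_k=P/(1+h_kP)$, which lies in $[0,P]$ and decreases with $k$. After exchanging the names of $k$ and $e$, the terms $c(h_ex_k)$ in \eqref{eq:master} contribute exactly $\overline{C}$. Since $h_kx_k<1$, each subtracted term $c(h_kx_k)$ is less than $1/2$.

\subsection{High-SNR Regime}
Suppose $h_0P\ge1$, and put $\mu_{k,e}=\max\{1,h_k/h_e\}$. From $h_eP\le1+h_eP\le2h_eP$ we get
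\[
\frac{\mu_{k,e}}2\le1+\frac{h_kP}{1+h_eP}\le2\mu_{k,e}.
\]
So $\overline{C}$ is within $L/2$ of
\[
\frac L2\sum_{e<k}\delta_e\delta_k\log\frac{h_k}{h_e}=\frac L2\sum_{i=1}^s\Delta_i\log\frac{h_i}{h_{i-1}},
\]
where we used \eqref{eq:pairs}. By (a) and (c), $\Cgau$ is within $L/2$ of $\overline{C}$. This proves the inequality in (d). The limit follows because $Q^{\gamma_0}P\ge1$ for large $Q$. The proof of Theorem~\ref{thm:gauss} is complete.

\section{Solving the Power Allocation Problem}\label{sec:power}
We prove Theorem~\ref{thm:power} by the method of \cite{Tse}. Note that $w_i=\Delta_ig_i'$. By \eqref{eq:g}, every allocation satisfies
\begin{equation}\label{eq:envelope}
\sum_{i=1}^s\Delta_iR_i=\sum_{i=1}^s\int_{I_i}^{I_{i-1}}w_i(x)\,dx\le\int_0^P\max_iw_i(x)\,dx .
\end{equation}
For $i<j$, the ratio $g_j'(x)/g_i'(x)$ is a positive constant times
\[
\frac{1+h_ix}{1+h_jx}\cdot\frac{1+h_{i-1}x}{1+h_{j-1}x},
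\]
which decreases in $x$. Hence, if $w_j>w_i$ at some point, the same holds at every smaller point of $[0,P]$. It follows that $i^*(x)$ is nonincreasing. The sets $\{x:i^*(x)=i\}$ are therefore intervals, possibly empty, that cover $[0,P]$ from left to right in the order $i=s,\ldots,1$. If $P_i$ is the length of the $i$th interval, then that interval, when nonempty, has endpoints $I_i$ and $I_{i-1}$. So \eqref{eq:envelope} holds with equality, which proves the theorem.

\section{Discussion and Open Questions}\label{sec:discussion}
The cancellation that leads to \eqref{eq:master} explains why no code is needed inside a fading block. In \cite{SMFD}, such a code limits what Eve gains from the blocks in which her channel is strong. With joint decoding, an honest receiver gains from its own strong blocks as well. These gains offset each other, because the states have the same distribution. Our proofs of parts (b)--(d) of Theorem~\ref{thm:gauss} use this symmetry, which is also assumed in the theorems of \cite{SMFD}.

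Two questions are left open. First, we determine the Gaussian capacity only to within half a bit per real symbol, a guarantee that says little at low SNR. Second, although the rates do not depend on $m$, the number of slots required by our analysis grows exponentially with $m$, since there is one class of slots for each state vector. It would be interesting to know whether the same rates can be approached with a number of slots polynomial in $m$.

\end{document}
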